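# GENERALIZED SEQUENTIAL UNCONSTRAINED METHODS MATCH EVERY LIPSCHITZ ALGORITHM ON LARGE GAUSSIAN POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex programs in $n$ variables whose objective and $O(n)$ constraint functions are independent isotropic Gaussian polynomials of bounded degree, together with arbitrary deterministic constraints. For large $n$ we construct auxiliary functions whose successive local minima do as well, within $\epsilon$ in objective value and in constraint violation, as any algorithm that is $L$-Lipschitz in the data. The number of minimizations does not depend on $n$. The problem functions are introduced gradually, by a random homotopy. At each stage any local minimum may be accepted, provided it improves on a first-order estimate and is chosen without anticipating later stages. When only the objective is random, we give an explicit variational formula for a value that the method attains and that no Lipschitz algorithm surpasses. We do not claim that the auxiliary functions are cheap to evaluate.

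**Contents**

1. Introduction
2. The Problem Functions and Their Local Behavior
3. The Generalized Auxiliary Function
4. Comparison with All Lipschitz Algorithms
5. Explicit Results for Deterministic Constraints

## 1. INTRODUCTION

We wish to know how good a point can be guaranteed when a nonconvex program is attacked by successive *local* unconstrained minimizations.

Fiacco [3] showed that a few limiting properties of an auxiliary function are enough for each compact isolated set of local solutions to be approached by unconstrained local minima. That theorem does not say which local solution a given run will find. It does, however, leave the form of the auxiliary function almost entirely free. This paper asks what that freedom is worth.

The problem treated is

(A) minimize $g_1(x)$ subject to $(x,g(x))\in Q$,

where $g=(g_1,\dots,g_m)$ consists of independent isotropic Gaussian polynomials of bounded degree, $m=O(n)$, and $Q$ is any closed set with $|x|\le1$ on $Q$. Random inequalities, random equations and deterministic constraints of every kind are included. No convexity, symmetry or product structure is assumed of $Q$.

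Our standard of comparison is the class of algorithms whose output is a Lipschitz function of the data, with a constant independent of $n$. This is the usual class for such problems. Outside events of small probability it contains gradient descent, message passing and Langevin dynamics run for bounded time [5]. Its members may read every coefficient, and their computing time is not restricted.

The main result, Theorem 4.2, is that for large $n$ a bounded number of local unconstrained minimizations does as well, within $\epsilon$, as every algorithm with a given Lipschitz constant. The auxiliary function depends on the data only through the values $g(x)$ at the current point. It is built in advance from $Q$, the criterion of success and the law of the data.

Four restrictions should be kept in mind.

- Feasibility is attained within $\epsilon$ in the Euclidean norm, not exactly.
- The problem functions are blended with independent noise, which is withdrawn in stages. Each minimization must improve on a first-order estimate and must not anticipate later stages.
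- The auxiliary function is defined by a recursion in $n+m$ variables. We do not bound the cost of evaluating it.
- We do not assert that the method is itself Lipschitz.

Algorithms that are best in the Lipschitz class have previously been identified for particular, highly symmetric problems. Subag [14] treated the sphere by following directions of favorable curvature. Montanari [11] and El Alaoui, Montanari and Sellke [2] treated the cube by message passing and stochastic control. Huang and Sellke [5], [6] proved matching bounds for the cube and for products of spheres. The closest work is that of Huang, Sellke and Sun [7], who describe by stochastic control the empirical distributions of random linear forms that Lipschitz algorithms can produce. Montanari and Subag [12] gave algorithms for random polynomial equations. Jekel, Sandhu and Shi [8] analyzed a particular Hessian ascent on a penalized quadratic objective over the cube.

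We borrow two ideas from this literature. One is that the bulk spectral behavior of a random Hessian is the same at all points of given length [14]. The other is to study an algorithm by revealing its data gradually [5], [7]. We also use the regularization of Lasry and Lions [10] and Krylov's method for piecewise constant controls [9]. What is new is that dynamic programming can be carried out in the full space of the problem with errors independent of the dimension. This removes the need for symmetry and for prior knowledge of the best attainable value.

Section 2 shows that the local behavior of the problem functions is essentially deterministic. Section 3 defines the auxiliary function and proves a descent theorem. Section 4 proves the comparison with Lipschitz algorithms. In Section 5 the constraints are taken to be deterministic, and this added structure gives an explicit formula.

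## 2. The Problem Functions and Their Local Behavior

Fix $\alpha\ge1$, an integer $P\ge1$, and $L\ge1$. For $1\le m\le\alpha n$ and given numbers $|c_{ip}|\le1$, let

$$g_i(x,W)=\sum_{p=0}^P c_{ip}\langle W_{ip},x^{\otimes p}\rangle,\qquad i=1,\dots,m.$$

The *data* $W=(W_{ip})\in\mathbb R^d$ have independent $N(0,1/n)$ entries. Note that $d\ge n$. With this scaling, both the minimum of $g_1$ and the length of $g$ are $O(1)$ on the unit ball.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\tau=\frac1n\operatorname{tr}$. Constants $C$ depend only on $\alpha,P,L$. The symbol $o(1)$ refers to $n\to\infty$ with the other numerical parameters fixed. It is uniform in $m$, in the $c_{ip}$, and in the functions and schedules introduced below.

**The homotopy.** Put $W_t=tW+W_t^\circ$, where $W^\circ$ is an independent Brownian bridge with variance $t(1-t)/n$ in each entry. Then $W_t$ is a Brownian motion with covariance $(t/n)I$, and $W_1=W$. Moreover,

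$$g(x,W_t)=t\,g(x,W)+g(x,W^\circ_t). \tag{2.1}$$

Let $[W]$ be the supremum of $\sum_i\lambda_i\langle W_{ip},u_1\otimes\cdots\otimes u_p\rangle$ over $p\le P$ and unit vectors $\lambda,u_1,\dots,u_p$. For $|x|\le3$, the map $g(\cdot,W)$ and its first three derivatives are bounded, as multilinear maps, by $C[W]$. A union bound over nets of the unit spheres, with Lévy's inequality, gives a constant $c_0=c_0(\alpha,P)$ such that

$$\Pr\Big\{\sup_{t\le s}[W_t]>c_0u\sqrt s\Big\}\le2e^{-u^2n},\qquad u\ge1. \tag{2.2}$$

Let $\mathcal Z$ be a ball of radius $C$ that contains $z=(x,g(x,W))$ whenever $|x|\le3$ and $[W]\le2c_0$.

**Controls and jets.** Let $a=(b,A)$ and $\omega=(\zeta,S)$ each consist of a vector and a symmetric matrix of order $n+m$. Put

$$\langle a,\omega\rangle=b\cdot\zeta+\tfrac12\tau(AS),\qquad |a|_*=|b|+|A|/\sqrt n.$$

Then $|\langle a,\omega\rangle|\le|a|_*|\omega|_*$. The *jet* of a function $R$ of $z=(x,y)$ is $\mathcal JR=(\nabla R,\nabla^2R)$.

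**Definition.** A $C^2$ function $R$ is *$\Lambda$-regular* if $\|\nabla^2R\|\le\Lambda$, and $\mathcal JR$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in the norm $|\cdot|_*$.

For an $n\times d$ matrix $\Sigma$, let $Z(w)=(x+\Sigma w,\ g(x+\Sigma w,W+w))$, and define

$$a(x,W,\Sigma)=\Big(\tfrac1{2n}\Delta Z(0),\ Z'(0)Z'(0)^T\Big).$$

Itô's formula gives its meaning. If $dx_t=\Sigma_t\,dW_t$ and $(b,A)=a(x_t,W_t,\Sigma_t)$, then $z_t=(x_t,g(x_t,W_t))$ has drift $b$ and covariance rate $A/n$. Hence $R(z_t)$ has drift $\langle a,\mathcal JR(z_t)\rangle$.

**Lemma 2.1.** *Let $|x|,|\bar x|\le3$, $\|\Sigma\|,\|\bar\Sigma\|\le L$, and $\nu=1+[W]+[\bar W]$. Then:*

*(a) the pair $(b,A)=a(x,W,\Sigma)$ satisfies $|b|+\|A\|\le C\nu^2$;*

*(b) $|a(x,W,\Sigma)-a(\bar x,\bar W,\bar\Sigma)|_*\le C\nu^2\big(|x-\bar x|+[W-\bar W]+|\Sigma-\bar\Sigma|/\sqrt n\big)$;*

*(c) $|a(x,W,\Sigma)-a(x,\bar W,\Sigma)|_*\le C\nu\,|W-\bar W|/\sqrt n$.*

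Proof. The two blocks of $Z'(0)$ are $\Sigma$ and $\partial_Wg+(\partial_xg)\Sigma$. The $x$-component of $b$ vanishes, and for a unit vector $\lambda\in\mathbb R^m$,

$$\lambda\cdot b_y=\tau(\Sigma U_\lambda)+\tfrac12\tau\big(\nabla_x^2(\lambda\cdot g)\,\Sigma\Sigma^T\big),\qquad U_\lambda=\partial_x\nabla_W(\lambda\cdot g). \tag{2.3}$$

The matrices $\partial_Wg$ and $U_\lambda$ do not depend on $W$. In operator norm they are bounded by $C$ and are $C$-Lipschitz in $x$. The matrices $\partial_xg$ and $\nabla^2_x(\lambda\cdot g)$ are linear in $W$ and obey the same bounds with $C[W]$ in place of $C$. All these matrices have rank at most $n+m$. This gives (a) and (b).

Contracting a tensor with a bounded vector increases its Frobenius norm by at most a constant factor. Hence $|\partial_xg(x,w)|\le C|w|$ and $|\nabla_x^2(\lambda\cdot g)(x,w)|\le C|w|$. Taking $w=W-\bar W$ and using $|\Sigma\Sigma^T|\le L^2\sqrt n$ gives (c). Q.E.D.

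**Definition.** Let $\delta=1/N$ and $t_k=k\delta$. A *schedule* consists of a starting point $x^s$ and numbers $v_0,\dots,v_{N-1}\in[0,L^2]$ such that the numbers

$$q_0=|x^s|^2,\qquad q_{k+1}=q_k+\delta v_k$$

are all at most $1$.

Given a schedule, put

$$\mathcal S_k=\{\Sigma:\ \|\Sigma\|\le L,\ |\Sigma|^2=nv_k\},\qquad H_k(x,W,\omega)=\min_{\Sigma\in\mathcal S_k}\langle a(x,W,\Sigma),\omega\rangle.$$

Let $\mathcal U_k$ be the set of pairs $\mathbb E\,a(\sqrt{q_k}\,e_1,W_{t_k},\Sigma(W_{t_k}))$, as $\Sigma(\cdot)$ ranges over the measurable maps into $\mathcal S_k$. This set is deterministic, and its members satisfy $|b|+\|A\|\le C$. By measurable selection,

$$\Psi_k(\omega)\equiv\inf_{a\in\mathcal U_k}\langle a,\omega\rangle=\mathbb E\,H_k(\sqrt{q_k}\,e_1,W_{t_k},\omega).$$

The next result says that no point, however it is chosen, offers local possibilities much different from these averages.

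**Lemma 2.2. Uniformity of Local Behavior.** *Let $\mathcal R$ be a deterministic family of at most $n^n$ functions, each $\Lambda$-regular. With probability $1-o(1)$,*

$$\big|H_k(x,W_{t_k},\mathcal JR(z))-\Psi_k(\mathcal JR(z))\big|\le C\Lambda\,\big||x|^2-q_k\big|^{1/2}+o(1)$$

*simultaneously for all $k<N$, $|x|\le3$, $z\in\mathcal Z$ and $R\in\mathcal R$.*

Proof. Fix $k$, $x$ and $\omega=\mathcal JR(z)$. On the set $\{[W]\le c_0\}$, the function $H_k(x,\cdot,\omega)$ is bounded by $C\Lambda$ and is $(C\Lambda/\sqrt n)$-Lipschitz, by Lemma 2.1. Extend it to $\mathbb R^d$ with the same bounds. By (2.2) and Lemma 2.1(a), this changes its mean by $o(1)$.

The entries of $W_{t_k}$ have variance at most $1/n$. By Gaussian concentration, the extension deviates from its mean by more than $n^{-1/4}$ with probability at most $2\exp(-n^{3/2}/C\Lambda^2)$. Nets of mesh $1/n$ for $x$ and $z$, together with the choices of $R$ and $k$, give only $e^{O(n\log n)}$ cases. Lemma 2.1(b) and regularity carry the estimate from the nets to all points. Thus $H_k$ is uniformly within $o(1)$ of its mean.

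It remains to compare the means at $x$ and at $\sqrt{q_k}\,e_1$. Let $O$ be the identity or a reflection, with $Ox=|x|e_1$, and let it act on the tensors $W_{ip}$. This action preserves the law of $W_{t_k}$, and $g(Ox,OW)=g(x,W)$.

Transporting $\Sigma$ by these isometries preserves $\mathcal S_k$ and $b$, and conjugates $A$ by $\operatorname{diag}(O,I)$. The change in $A$ has rank at most two, so the mean changes by at most $C\Lambda/\sqrt n$. Finally, moving from $|x|e_1$ to $\sqrt{q_k}\,e_1$ changes the mean by at most $C\Lambda\,||x|-\sqrt{q_k}|$, by Lemma 2.1(b). Q.E.D.

## 3. The Generalized Auxiliary Function

A *criterion* is a 1-Lipschitz function $\Phi:\mathbb R^{n+m}\to[0,1]$. The aim is to make $\Phi(x,g(x,W))$ small. Problem (A) is put in this form in Section 4.

We first need a way of smoothing that is independent of the dimension. If $u$ is a Lipschitz map and $Y\sim N(0,s^2I)$, then $\bar u(z)=\mathbb E\,u(z+Y)$ has derivative $s^{-2}\mathbb E[u(z+Y)Y^T]$. Bessel's inequality therefore gives, in the Frobenius norm,

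$$|\bar u'(z)-\bar u'(\bar z)|\le\operatorname{Lip}(u)\,|z-\bar z|/s. \tag{3.1}$$

For $\kappa\ge1$ and $Y\sim N\big(0,I/(\kappa^2(n+m))\big)$, define

$$I_\kappa B(z)=\inf_w\Big[B(z+w)+\tfrac\kappa4|w|^2\Big],\qquad G_\kappa B(z)=\mathbb E\sup_w\Big[B(z+Y+w)-\tfrac\kappa2|w|^2\Big].$$

**Lemma 3.1.** *Let $B$ be a criterion. Then $I_\kappa B$ and $G_\kappa B$ are criteria, with $B-1/\kappa\le I_\kappa B\le B$ and $|G_\kappa B-B|\le2/\kappa$. The function $I_\kappa B-\frac\kappa4|z|^2$ is concave. If $B-\frac\kappa4|z|^2$ is concave, then $G_\kappa B$ is $C_\alpha\kappa^2$-regular, where $C_\alpha$ depends only on $\alpha$.*

Proof. Only the last assertion is not immediate. Let $B^+(z)=\sup_w[B(z+w)-\frac\kappa2|w|^2]$. Then $B^++\frac\kappa2|z|^2$ is convex. Also

$$B^+(z)-\tfrac\kappa2|z|^2=\sup_w\Big[\big(B-\tfrac\kappa4|\cdot|^2\big)(z+w)-\tfrac\kappa4|z-w|^2\Big]$$

is concave, because the bracket is jointly concave. Hence $\nabla B^+$ is $\kappa$-Lipschitz, as in [10]. Now apply (3.1) to $u=\nabla B^+$. Q.E.D.

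Let $\mathbf a=(a_k,\dots,a_{l-1})$ be a string of controls $a_i=(b_i,A_i)\in\mathcal U_i$. Put $T_{\mathbf a}R(z)=\mathbb E\,R(z+Y)$, where $Y$ is Gaussian with mean $\delta\sum b_i$ and covariance $\frac\delta n\sum A_i$. This operator preserves criteria and $\Lambda$-regularity. With $s=(l-k)\delta$ we have $\mathbb E|Y|^2\le Cs$. So Itô's formula gives, for $\Lambda$-regular $R$,

$$\Big|T_{\mathbf a}R-R-\delta\sum_i\langle a_i,\mathcal JR\rangle\Big|\le C\Lambda s^{3/2},\qquad|\mathcal JT_{\mathbf a}R-\mathcal JR|_*\le C\Lambda s^{1/2}. \tag{3.2}$$

**The recursion.** Fix $0<\epsilon\le1/12$ and an integer $J$, and let $N$ be a multiple of $J$. Divide the indices $0,\dots,N-1$ into $J$ consecutive blocks of equal length, numbered $j=0,\dots,J-1$. Define

$$B_J=I_{1/\epsilon}\Phi,\qquad B_j=\inf_{\mathbf a}T_{\mathbf a}B_{j+1}, \tag{3.3}$$

where $\mathbf a$ ranges over all strings for block $j$. Averages of translates and pointwise infima preserve the properties in Lemma 3.1. Hence each $B_j$ is a criterion, and $B_j-|z|^2/4\epsilon$ is concave.

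**The auxiliary function.** Put $\kappa=J/\epsilon$ and $\hat B_j=G_\kappa I_\kappa B_j$. Then $|\hat B_j-B_j|\le3/\kappa$, and $\hat B_j$ is $\hat\Lambda$-regular with $\hat\Lambda=C_\alpha\kappa^2$.

At each point of a $(1/\kappa)$-net of $\mathcal Z$, select a string that attains the infimum in (3.3) within $1/\kappa$. Call the set of selected strings $\mathcal A_j$. It has $e^{O(n)}$ members, and

$$\min_{\mathbf a\in\mathcal A_j}T_{\mathbf a}\hat B_{j+1}\le B_j+6/\kappa\quad\text{on }\mathcal Z. \tag{3.4}$$

For $k$ in block $j$ and $\mathbf a\in\mathcal A_j$, let $R_k^{\mathbf a}=T_{(a_k,a_{k+1},\dots)}\hat B_{j+1}$, using the part of $\mathbf a$ from index $k$ onward. With a constant $K\ge1$, define

$$p_k(x)=K(2-t_k)(|x|^2-q_k)^2,\qquad V_k=\min_{\mathbf a\in\mathcal A_j}R_k^{\mathbf a}+p_k,\qquad V_N=\hat B_J+p_N.$$

The function minimized at stage $k$ is

$$F_k(x)=V_k\big(x,g(x,W_{t_k})\big).$$

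It is continuous and coercive. The functions $V_k$ are deterministic, so by (2.1) the data enter $F_k(x)$ only through $g(x,W)$. The penalty $p_k$ is *relaxed* as $k$ increases, and the proof depends on this.

**Defining Properties of an Admissible Sequence.** Put $\hat x^0=x^s$ and $\mu=\epsilon/L^2$.

i) The point $x^k$ is an unconstrained local minimum of $F_k$, and $F_k(x^k)\le F_k(\hat x^k)$.

ii) The choice of $x^k$ depends, measurably, only on $(W_t)_{t\le t_k}$ and on randomness independent of the whole path $(W_t)$.

iii) For $k<N$, let $R_k^{\mathbf a}$ be the first function, in a fixed order, that attains the minimum in $V_k$ at $x^k$. Put $F(x,W)=R^{\mathbf a}_k(x,g(x,W))+p_k(x)$. With derivatives taken at $(x^k,W_{t_k})$,

$$\hat x^{k+1}=x^k+\Sigma^*(W_{t_{k+1}}-W_{t_k}),\qquad\Sigma^*=-(\nabla_x^2F+\mu I)^{-1}\,\partial_W\nabla_xF.$$

The function $F(\cdot,W_{t_k})$ lies above $F_k$ and touches it at $x^k$. Hence $\nabla_x^2F\succeq0$ there, and the inverse exists. Apart from the term $\mu I$, the point $\hat x^{k+1}$ is the usual first-order sensitivity estimate of the perturbed minimum [4]. It requires only the problem functions and their first two derivatives at $x^k$. Admissible sequences exist because each $F_k$ is coercive.

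**Theorem 3.1. Descent Along Arbitrary Local Minima.** *Given $\alpha,P,L,\epsilon,J$, there are $K$ and $N_0$ with the following property. For each multiple $N\ge N_0$ of $J$, each criterion and each schedule, every admissible sequence satisfies*

$$\Phi\big(x^N,g(x^N,W)\big)\le B_0(x^s,0)+13\epsilon$$

*with probability $1-o(1)$.*

Proof. In this proof, $O(\cdot)$ may depend on $\alpha,P,L,\epsilon,J,K$, but not on $N$ or $n$.

Condition on the history through stage $k$, and suppose that $|x^k|\le2$ and $[W_{t_k}]\le c_0$. Let $R=R_k^{\mathbf a}$ be the function selected in (iii). Write $R=T_{(a_k)}R^+$, where $R^+=R^{\mathbf a}_{k+1}$ within a block and $R^+=\hat B_{j+1}$ at its end. Put

$$z=(x^k,g(x^k,W_{t_k})),\qquad\hat z=(\hat x^{k+1},g(\hat x^{k+1},W_{t_{k+1}})),\qquad\omega=\mathcal JR(z),$$

$$e=|x^k|^2-q_k,\qquad v^*=|\Sigma^*|^2/n,\qquad a^*=a(x^k,W_{t_k},\Sigma^*).$$

Regularity of $R$ gives $\|\partial_W\nabla_xF\|=O(1)$, so $\|\Sigma^*\|=O(1)$.

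*The change in $R$.* Follow the path $x^k+\Sigma^*(W_t-W_{t_k})$ for $t_k\le t\le t_{k+1}$. With probability $1-o(1)$, its displacement and $[W_t-W_{t_k}]$ both remain $O(\sqrt\delta)$. Stop the path if they do not. For large $N$ it stays in $|x|\le3$.

By Lemma 2.1(b), applied with the bound on $\|\Sigma^*\|$ in place of $L$, the drift of $R$ along the path is $\langle a^*,\omega\rangle+O(\sqrt\delta)$. The martingale part has variance $O(1/n)$. Also $|\hat z-z|=O(\sqrt\delta)$. Combining these facts with (3.2) gives, with probability $1-o(1)$,

$$R^+(\hat z)-R(z)=\delta\langle a^*,\omega\rangle-\delta\langle a_k,\omega\rangle+O(\delta^{3/2})+o(1). \tag{3.5}$$

*The change in the penalty.* With probability $1-o(1)$ we have $|\hat x^{k+1}|^2=|x^k|^2+\delta v^*+o(1)$. Hence

$$p_{k+1}(\hat x^{k+1})-p_k(x^k)=-\delta Ke^2+2\delta K(2-t_k)\,e\,(v^*-v_k)+O(\delta^2)+o(1). \tag{3.6}$$

*Use of local minimality.* Consider $\frac1{2n}$ times the Laplacian of $w\mapsto F(x^k+\Sigma w,W_{t_k}+w)$ at $w=0$. As a function of $\Sigma$ it equals

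$$\text{const}+\tau\big(\Sigma^T\partial_W\nabla_xF\big)+\tfrac12\tau\big(\Sigma^T\nabla_x^2F\,\Sigma\big).$$

After $\mu|\Sigma|^2/2n$ is added, this quadratic is strictly convex, and $\Sigma^*$ is its minimizer. The same Laplacian also equals

$$\langle a(x^k,W_{t_k},\Sigma),\omega\rangle+2K(2-t_k)\,e\,\frac{|\Sigma|^2}n+4K(2-t_k)\frac{|\Sigma^Tx^k|^2}n.$$

Comparing $\Sigma^*$ with the best member of $\mathcal S_k$ therefore gives

$$\langle a^*,\omega\rangle+2K(2-t_k)\,e\,(v^*-v_k)\le H_k(x^k,W_{t_k},\omega)+\epsilon/2+o(1). \tag{3.7}$$

On the event of Lemma 2.2, applied to all the functions $R_k^{\mathbf a}$, and since $a_k\in\mathcal U_k$,

$$H_k(x^k,W_{t_k},\omega)\le\langle a_k,\omega\rangle+C\hat\Lambda|e|^{1/2}+o(1). \tag{3.8}$$

Choose $K$ so that $C\hat\Lambda|e|^{1/2}-Ke^2\le\epsilon$ for all real $e$. Then choose $N_0$ so that the $O(\cdot)$ terms total at most $\epsilon\delta$. Relations (3.5) through (3.8) give, for large $n$,

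$$R^+(\hat z)+p_{k+1}(\hat x^{k+1})\le F_k(x^k)+3\epsilon\delta. \tag{3.9}$$

*Summation.* Within a block, and at the last stage, the left side of (3.9) is at least $F_{k+1}(\hat x^{k+1})$, and hence at least $F_{k+1}(x^{k+1})$. At each of the $J-1$ changes of block, the same holds with an error $9/\kappa$, by (3.4).

Initially $F_0(x^0)\le\min\{1,\ B_0(x^s,0)+6/\kappa\}$. By induction $F_k(x^k)\le1+12\epsilon\le2$. Since $F_k\ge p_k$, this forces $|x^k|\le2$, as was supposed. There are only $N$ stages, so the exceptional events have total probability $o(1)$.

Finally, $\Phi\le V_N+3/\kappa+\epsilon$. The accumulated error is $3\epsilon+9J/\kappa+\epsilon=13\epsilon$. Q.E.D.

**Corollary 1. Inexact Minimization.** *Theorem 3.1 remains true if local minimality in (i) is replaced by the condition $\nabla_x^2F\succeq-\frac\mu2I$ at $x^k$, for $k<N$.*

Indeed, local minimality was used only to bound $\nabla_x^2F+\mu I$ from below.

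## 4. Comparison with All Lipschitz Algorithms

We now show that the number $B_0(x^s,0)$, which bounds the method from above, bounds its competitors from below.

**Definition.** An *$L$-Lipschitz algorithm* is an $L$-Lipschitz map $X$ from $\mathbb R^d$ to the unit ball of $\mathbb R^n$. The best value of such algorithms is

$$\Phi_L^*=\inf_X\ \mathbb E\,\Phi\big(X(W),g(X(W),W)\big).$$

Allowing an independent random seed does not lower $\Phi^*_L$.

Put $h=1/J$ and $\tilde B_j=G_{1/\epsilon}B_j$. By Lemma 3.1 these functions are $\Lambda$-regular with $\Lambda=C_\alpha\epsilon^{-2}$. It is essential that this constant does not depend on $J$.

**Lemma 4.1.** *Let $z_t$ be an Itô process with deterministic $z_0$, drift $b_t$ and covariance rate $A_t/n$. Put $a_t=(b_t,A_t)$, and assume $\mathbb E|a_t|_*^2\le C$. For $jh\le t<(j+1)h$, let $\omega_t=\mathcal J\tilde B_{j+1}(z_{jh})$ and $k(t)=\lfloor Nt\rfloor$. Then*

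$$\mathbb E\,\Phi(z_1)\ge B_0(z_0)+\mathbb E\int_0^1\big[\langle a_t,\omega_t\rangle-\Psi_{k(t)}(\omega_t)\big]dt-4\epsilon-C\Lambda\sqrt h.$$

Proof. We have $B_j\le T_{\mathbf a}B_{j+1}$ for every string $\mathbf a$. The operator $T_{\mathbf a}$ commutes with translations, and a supremum of averages is at most the average of the suprema. Hence $\tilde B_j\le T_{\mathbf a}\tilde B_{j+1}$. Using (3.2) and minimizing over each control separately, we obtain

$$\tilde B_j\le\tilde B_{j+1}+\delta\sum_{k\in\text{block }j}\Psi_k(\mathcal J\tilde B_{j+1})+C\Lambda h^{3/2}.$$

On the block, $\mathbb E|z_t-z_{jh}|^2\le Ch$. Itô's formula and regularity therefore give

$$\mathbb E\tilde B_{j+1}(z_{(j+1)h})\ge\mathbb E\tilde B_{j+1}(z_{jh})+\mathbb E\int_{jh}^{(j+1)h}\langle a_t,\omega_t\rangle\,dt-C\Lambda h^{3/2}.$$

Evaluate the first inequality at $z_{jh}$, combine it with the second, and sum over $j$. The conclusion follows from $\Phi\ge\tilde B_J-2\epsilon$ and $\tilde B_0\ge B_0-2\epsilon$. Q.E.D.

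**Theorem 4.1. Lower Bound for Lipschitz Algorithms.** *For each $L$-Lipschitz algorithm $X$ there is a schedule, with $v_k$ nondecreasing, such that*

$$\mathbb E\,\Phi\big(X(W),g(X(W),W)\big)\ge B_0(x^s,0)-4\epsilon-C\epsilon^{-2}J^{-1/2}-o(1).$$

Proof. Let $X_t=\mathbb E[X(W_1)\mid W_t]$. Then $dX_t=\Sigma_t\,dW_t$, where $\Sigma_t=\mathbb E[X'(W_1)\mid W_t]$ and $\|\Sigma_t\|\le L$. Since $\Sigma_t$ is a martingale, $v(t)=\mathbb E|\Sigma_t|^2/n$ is nondecreasing, with values in $[0,L^2]$.

Take $x^s=\mathbb EX$ and $v_k=v(t_k)$. Because $\mathbb E|X_t|^2=|x^s|^2+\int_0^tv$, we have

$$0\le\mathbb E|X_{t_k}|^2-q_k\le\delta L^2,\qquad\int_0^1\big(v(t)-v_{k(t)}\big)dt\le\delta L^2. \tag{4.1}$$

In particular $q_k\le1$, so this is a schedule.

As a function of $W_t$, the quantity $|X_t|^2$ is $2L$-Lipschitz. By (3.1) with $s^2=(1-t)/n$, the quantity $|\Sigma_t|^2/n$ is Lipschitz with constant $2L^2/\sqrt{1-t}$. The Gaussian Poincaré inequality gives

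$$\operatorname{Var}|X_t|^2\le\frac Cn,\qquad\operatorname{Var}\frac{|\Sigma_t|^2}n\le\frac C{n(1-t)}. \tag{4.2}$$

Apply Lemma 4.1 to $z_t=(X_t,g(X_t,W_t))$, for which $a_t=a(X_t,W_t,\Sigma_t)$. The moment condition follows from Lemma 2.1(a) and (2.2).

Write $k=k(t)$. By moving all $n$ singular values of $\Sigma_t$ toward $0$, or all toward $L$, we find $\bar\Sigma\in\mathcal S_k$ with $|\bar\Sigma-\Sigma_t|^2\le\big||\Sigma_t|^2-nv_k\big|$. With $\nu=1+[W_t]+[W_{t_k}]$, Lemma 2.1(b) gives

$$\langle a_t,\omega_t\rangle\ge H_k(X_{t_k},W_{t_k},\omega_t)-C\Lambda\nu^2\Big(|X_t-X_{t_k}|+[W_t-W_{t_k}]+\big|\tfrac1n|\Sigma_t|^2-v_k\big|^{1/2}\Big).$$

By the Cauchy–Schwarz inequality, (2.2), (4.1) and (4.2), the expected integral of the subtracted term is at most $C\Lambda\sqrt\delta+o(1)$.

With probability $1-o(1)$, all the points $z_{jh}$ lie in $\mathcal Z$ and Lemma 2.2 holds for the family $\{\tilde B_j\}$. On that event,

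$$H_k(X_{t_k},W_{t_k},\omega_t)\ge\Psi_k(\omega_t)-C\Lambda\big||X_{t_k}|^2-q_k\big|^{1/2}-o(1).$$

The error again has mean at most $C\Lambda\sqrt\delta+o(1)$. The exceptional event contributes $o(1)$, since $H_k-\Psi_k$ has bounded second moment. As $\delta\le h$, Lemma 4.1 gives the result. Q.E.D.

**Theorem 4.2. Local Minimization Matches Every Lipschitz Algorithm.** *Given $\alpha,P,L$ and $\eta>0$, there are integers $N$ and $n_0$ with the following property. Let $n\ge n_0$, let $g_1,\dots,g_m$ be Gaussian polynomials as in Section 2, and let $\Phi$ be any criterion. Then there are a starting point and functions $V_0,\dots,V_N$, none depending on the data, such that every admissible sequence satisfies*

$$\Phi\big(x^N,g(x^N,W)\big)\le\Phi_L^*+\eta$$

*with probability at least $1-\eta$.*

Proof. Take $\epsilon=\min\{\eta/20,1/12\}$, and take $X$ within $\epsilon$ of the infimum defining $\Phi^*_L$. Choose $J$ so that $C\epsilon^{-2}J^{-1/2}\le\epsilon$ in Theorem 4.1. Then choose $K$ and $N$ by Theorem 3.1. These numbers do not depend on $n$, $\Phi$ or $X$.

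For large $n$, the schedule of Theorem 4.1 has $B_0(x^s,0)\le\Phi_L^*+7\epsilon$. Theorem 3.1 adds $13\epsilon$. Q.E.D.

**Corollary 1 of Theorem 4.2. The Constrained Problem.** *For a target value $u$ in problem (A), put*

$$r(x)=\operatorname{dist}\big((x,g(x)),Q\big)+\big(g_1(x)-u\big)_+.$$

*Let $\eta<1/4$ and $n\ge n_0$. If some $L$-Lipschitz algorithm attains $r\le\eta$ with probability at least $1-\eta$, then there are data-independent $V_0,\dots,V_N$ for which every admissible sequence attains $r(x^N)\le4\eta$ with probability at least $1-\eta$.*

Proof. Use the criterion $\Phi(z)=\frac12\min\{1,\operatorname{dist}(z,Q)+(y_1-u)_+\}$, for which $\Phi_L^*\le\eta$. Q.E.D.

It is enough that the algorithm be Lipschitz on the set of data where it succeeds. Kirszbraun's theorem, followed by projection onto the unit ball, extends it to all data.

## 5. Explicit Results for Deterministic Constraints

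Now let $m=1$ and $f=g_1$, so that the problem is

(B) minimize $f(x)$ subject to $x\in\mathcal K$,

where $\mathcal K$ is any compact subset of the unit ball. Put $\xi(q)=\sum_pc_{1p}^2q^p$. Throughout this section $\Phi(x,y)$ is nondecreasing in $y$.

**Defining Properties of the Class $\mathcal M_L$.** Its members are the martingales $M_t$, $0\le t\le1$, in $\mathbb R^n$ such that:

1) $M_0$ is deterministic, and $dM_t=n^{-1/2}\sigma_t\,d\mathbf b_t$ for a standard Brownian motion $\mathbf b_t$;

2) $\sigma_t$ is progressively measurable and symmetric, with $0\preceq\sigma_t\preceq LI$;

3) $v(t)=\tau(\sigma_t^2)$ is deterministic and nondecreasing, and $q(t)=|M_0|^2+\int_0^tv$ is at most $1$.

Define

$$\mathcal V_L=\inf_{M\in\mathcal M_L}\mathbb E\,\Phi\Big(M_1,\ -\int_0^1\tau(\sigma_t)\,\gamma(t)\,dt\Big),\qquad\gamma(t)=\sqrt{\tfrac{d}{dt}\big[t\,\xi'(q(t))\big]}. \tag{5.1}$$

For a schedule, put $\gamma_k=\big(\xi'(q_k)+t_k\xi''(q_k)v_k\big)^{1/2}$.

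We use Voiculescu's theorem in the following form [1, Section 5.4]. Let $G$ be a GOE matrix with off-diagonal variance $1/n$. Take finitely many deterministic symmetric matrices of bounded norm whose joint normalized moments converge. Then the joint moments of these matrices and $G$ converge, almost surely and in mean, to those in which $G$ is a free standard semicircular element.

**Lemma 5.1. The Control Sets for a Single Random Function.**

*(a) If $(b,A)\in\mathcal U_k$ and $\sigma=A_{xx}^{1/2}$, then $b_y\ge-\tau(\sigma)\gamma_k-o(1)$.*

*(b) Given $L$, $\Lambda$ and $\epsilon$, there is $L'\ge L$ with the following property. Form $\Psi_k$ with $L'$ in place of $L$. For large $n$,*

$$\Psi_k(\zeta,S)\le\tfrac12\tau(S_{xx}\sigma^2)-\zeta_y\,\tau(\sigma)\gamma_k+\epsilon$$

*whenever $0\preceq\sigma\preceq LI$, $\tau(\sigma^2)=v_k$, $0\le\zeta_y\le1$ and $\|S\|\le\Lambda$.*

Proof. Put $\rho^2=\xi'(q_k)$ and $\beta^2=t_k\xi''(q_k)$, and let $x=\sqrt{q_k}\,e_1$. In (2.3) we have $U^TU=\rho^2I+\xi''(q_k)xx^T$. Apart from its first row and column, $\nabla^2f(x,W_{t_k})$ is distributed as $\beta G$. With $\Theta=(\Sigma\Sigma^T)^{1/2}$, it follows that

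$$b_y(x,W_{t_k},\Sigma)\ge\tfrac12\beta\,\tau(G\Theta^2)-\rho\,\tau(\Theta), \tag{5.2}$$

up to an error that is $o(1)$ in mean. Equality holds in the same sense for $\Sigma=-\Theta U_0^T$, where $U_0$ is an isometry in the polar decomposition of $U$. The last row and column of $A$ contribute $o(1)$ to $\langle a,\omega\rangle$.

*A limiting calculation.* Both assertions may be proved along subsequences on which the scalar parameters and the joint moments of $\sigma$ and $S_{xx}$ converge. Suppose first that $\rho\ge\theta$ and $\sigma\succeq\theta I$, for a fixed $\theta>0$. Put

$$\gamma^2=\rho^2+\beta^2\tau(\sigma^2),\qquad D=\gamma\sigma^{-1}+\frac{\beta^2\tau(\sigma)}\gamma I,\qquad D_G=D+\beta G.$$

Let $\mathcal N$ be the limiting algebra of the deterministic matrices. In the standard Fock representation [13], $\mathcal N$ acts on the first factor of $\bigoplus_{r\ge1}L^2(\mathcal N)^{\otimes r}$, and the limit of $G$ is $\ell+\ell^*$, where $\ell w=1\otimes w$. The trace is the vector state of the unit $\Omega$ in the first summand. The operator $\ell^*$ annihilates that summand, and $\ell^*s\,\ell=\tau(s)$ for $s\in\mathcal N$.

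With $T=\beta\sigma\ell/\gamma$, direct expansion gives

$$D_G=\gamma(1+T)^*\sigma^{-1}(1+T),\qquad T^*T=1-\rho^2/\gamma^2.$$

So the limiting spectrum of $D_G$ lies in $[c,\infty)$, for some $c=c(\theta,L,P)>0$. Also

$$D_G^{-1}\Omega=\gamma^{-1}\sum_{r\ge0}(-\beta/\gamma)^r\sigma^{\otimes(r+1)}.$$

The terms of this series lie in different summands. Hence, for $s\in\mathcal N$,

$$\tau(D_G^{-1})=\tau(\sigma)/\gamma,\qquad\rho^2\,\tau(sD_G^{-2})=\tau(s\sigma^2). \tag{5.3}$$

We also record the identity

$$\frac{\rho^2\tau(\sigma)}{2\gamma}+\tfrac12\tau(D\sigma^2)=\gamma\,\tau(\sigma). \tag{5.4}$$

*Part (a).* Let $\psi(u)=\min_{0\le s\le L}(\frac12us^2-\rho s)$. This function is continuous, and $\psi(u)\ge-\rho^2/2u$ for $u>0$. In an eigenbasis of the finite matrix $D_G$ we have $\Theta_{ii}\le\sqrt{(\Theta^2)_{ii}}\le L$. Therefore

$$\tfrac12\tau(D_G\Theta^2)-\rho\,\tau(\Theta)\ge\tau(\psi(D_G)).$$

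If $\mathbb E\Theta^2\preceq\sigma^2$, then (5.3) and (5.4) show that the right side of (5.2) has mean at least $-\gamma\tau(\sigma)-o(1)$. For general $\rho$ and $\sigma$, apply this to $\rho+\theta$ and $\sigma+\theta I$, and let $\theta\to0$.

*Part (b).* Again work with $\rho+\theta$ and $\sigma+\theta I$, and take $\Theta=(\rho+\theta)/\max(D_G,c)$. Its norm is bounded by some $L'\ge L$ depending only on $\theta,L,P$. By (5.3) and (5.4), and since $\tau(\Theta^2)$ has a limit bounded independently of $\theta$,

$$\tfrac12\tau(S_{xx}\Theta^2)+\zeta_y\big[\tfrac12\beta\tau(G\Theta^2)-\rho\tau(\Theta)\big]\le\tfrac12\tau(S_{xx}\sigma^2)-\zeta_y\tau(\sigma)\gamma_k+C(1+\Lambda)\theta$$

in the limit, with $C$ independent of $L'$.

The quantity $\tau(\Theta^2)$ converges in probability to $\tau((\sigma+\theta I)^2)$. This limit exceeds $v_k$, and its square root is at most $\sqrt{v_k}+\theta$. Scaling $\Theta$ down until $\tau(\Theta^2)=v_k$ therefore costs at most another $C(1+\Lambda)\theta$. Use $\Sigma=-\Theta U_0^T$, or any member of $\mathcal S_k$ on the exceptional event where $\tau(\Theta^2)<v_k$. A small $\theta$ gives (b). Q.E.D.

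**Theorem 5.1. An Attained Bound for Arbitrary Feasible Sets.** *Let $m=1$, and let the criterion $\Phi$ be nondecreasing in $y$. Then:*

*(a) $\Phi_L^*\ge\mathcal V_L-o(1)$;*

*(b) Theorem 4.2 holds with $\mathcal V_L$ in place of $\Phi_L^*$, the method being constructed with a suitable $L'\ge L$.*

Proof. (a) Take the schedule supplied by Theorem 4.1. At the start of each block, choose a string that attains (3.3) within $\epsilon/J$ at the current point. This can be done measurably, using a countable partition into small cells. Run the Gaussian process with these controls from $(x^s,0)$. Its endpoint satisfies $\mathbb E\Phi(z_1)\le B_0(x^s,0)+2\epsilon$.

The $x$-component belongs to $\mathcal M_L$, with $\sigma_t=A_{xx}^{1/2}$, after enlarging the probability space if necessary. The martingale part of the $y$-component has variance $O(1/n)$. By Lemma 5.1(a), its drift is at least $-\tau(\sigma_t)\gamma(t)-C\sqrt\delta-o(1)$. Since $\Phi$ is Lipschitz and nondecreasing in $y$,

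$$\mathcal V_L\le B_0(x^s,0)+2\epsilon+C\sqrt\delta+o(1).$$

Combine this with Theorem 4.1. Then let $n\to\infty$, $J\to\infty$ and $\epsilon\to0$, in that order.

(b) Take $M\in\mathcal M_L$ within $\epsilon$ of the infimum (5.1), and use the schedule $x^s=M_0$, $v_k=v(t_k)$. Construct the control sets with the number $L'$ of Lemma 5.1(b), for $\Lambda=C_\alpha\epsilon^{-2}$. Every $\tilde B_j$ is 1-Lipschitz and nondecreasing in $y$, so its jets satisfy the conditions of that lemma.

Apply Lemma 4.1 to $z_t=\big(M_t,-\int_0^t\tau(\sigma_s)\gamma(s)\,ds\big)$. Scale $\sigma_t$ down until $\tau(\sigma_t^2)=v_{k(t)}$, and use Lemma 5.1(b). This gives

$$\langle a_t,\omega_t\rangle\ge\Psi_{k(t)}(\omega_t)-\epsilon-C\Lambda\Big(\sqrt\delta+\sqrt{v(t)-v_{k(t)}}\Big).$$

Since $v$ is nondecreasing, the last term integrates to at most $C\Lambda\sqrt\delta$. For $J$ large in terms of $\alpha,P,L',\epsilon$, we obtain $B_0(x^s,0)\le\mathcal V_L+7\epsilon$. Theorem 3.1, applied with $L'$, completes the proof. Q.E.D.

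For problem (B), take $\Phi=\frac12\min\{1,\operatorname{dist}(x,\mathcal K)+(y-u)_+\}$. Then Lipschitz algorithms can approach the value $u$ on $\mathcal K$ only if some martingale ends near $\mathcal K$ with $-\int\tau(\sigma_t)\gamma(t)\,dt$ nearly as low as $u$. Whenever such a martingale exists, a bounded number of local minimizations approaches that value. In this case the final point can be made exactly feasible. It may be replaced by a nearest point of $\mathcal K$ at proportionally small cost, because $f$ is $C$-Lipschitz on $|x|\le3$ with probability $1-o(1)$.

Formula (5.1) contains the known expressions as special choices. For the ball, $\tau(\sigma_t)\le\sqrt{v(t)}$, with equality for scalar $\sigma_t$. The integral becomes $\int_0^1\sqrt{q'\,(t\xi'(q))'}\,dt$, which is the single-sphere functional of [6]. For the cube, diagonal $\sigma_t$ with independent coordinates, and with all motion placed near $t=1$, lead to the control problem of [2]. Theorem 5.1 requires no such structure of the feasible set.
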